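# An h-principle for Lipschitz quotient mappings in dimensions at least three

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Lipschitz mapping $g$ is a Lipschitz quotient when $g(x)=y$ is solvable for every $y$ and the solution set is Lipschitz in $y$ for the Hausdorff metric. Let $M,N$ be triangulated manifolds of bounded geometry with $\dim M\ge3$ and $1\le\dim N\le\dim M$, and let $N$ cover a closed manifold. We prove that a Lipschitz mapping $M\to N$ is boundedly homotopic to a Lipschitz quotient if and only if its lift to the universal coverings is a coarse quotient. For compact $M$ and closed $N$ in these dimensions, a homotopy class contains a Lipschitz quotient exactly when the image of the fundamental group has finite index, and every continuous open mapping is a uniform limit of Lipschitz quotients. The homotopy criterion fails in dimension two.

**MSC:** 30L10; 47H04; 57M12

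**Keywords:** Lipschitz quotient; set-valued inclusion; coarse quotient; open mapping; h-principle

## 1 Introduction

Two hypotheses on a set-valued mapping $S$ recur in the theory of nonlinear inclusions, for example in Li and Qiu [1, Definition 2.3]. One is Lipschitz continuity for the Hausdorff metric $D$, as in Nadler [2]. The other is strong $\eta$-accretivity with a Lipschitz kernel $\eta$. They imply the purely metric inequalities

$$D\big(S(y),S(y')\big)\le c^{-1}d(y,y'),\qquad \operatorname{dist}\big(S(y),S(y')\big)\ge L^{-1}d(y,y').\tag{1}$$

For nonempty closed values in a proper space, (1) says exactly that $S=g^{-1}$, where $g$ is $L$-Lipschitz on the range of $S$ and

$$g\big(B(x,r)\big)\supset B\big(g(x),cr\big)\quad\text{for all }x\text{ and }r>0.\tag{2}$$

Thus $g(x)=y$ is always solvable, with an error bound linear in the residual. Such mappings were considered by Gromov [3]. They were named *Lipschitz quotients* by Bates, Johnson, Lindenstrauss, Preiss and Schechtman [4]. Earlier work points in two directions as to how plentiful they are.

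**Example 1.1** A Lipschitz quotient of the plane is a homeomorphism followed by a polynomial [5]. In equal dimensions, Lipschitz quotients with discrete fibers are the mappings of bounded length distortion [6]. These obey strong topological restrictions. By Prywes [7], none maps $\mathbb R^4$ onto the connected sum of four copies of $S^2\times S^2$. It has been conjectured that all Lipschitz quotients $\mathbb R^n\to\mathbb R^n$ have discrete fibers; see [4] and [8, Conjecture 2.28].

**Example 1.2** Continuous open mappings are flexible. Following work of Wilson [9], Walsh [10] proved that a mapping from a compact connected PL manifold of dimension at least three to a compact connected manifold is homotopic to an open one if the image of the fundamental group has finite index. Necessity is due to Smale [11]. These constructions give no Lipschitz bounds and can even raise dimension. In the Lipschitz category, Csörnyei [12] found a quotient $\mathbb R^3\to\mathbb R^2$ with a plane in one fiber.

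We consider the following problem. Given a Lipschitz mapping $f:M\to N$ between manifolds, find a Lipschitz quotient that differs from $f$ by a bounded homotopy. For $N=\mathbb R^m$, this asks for a bounded perturbation of a system of equations after which the solution mapping satisfies (1).

Theorem 3.1 solves the problem for manifolds of bounded geometry with $\dim M\ge3$ and $\dim N\le\dim M$, when $N$ has no boundary and satisfies the filling condition (3). The only obstruction lies at large scale. For manifold targets in this range of dimensions, we obtain the Lipschitz form of Walsh's theorem. The restriction in Example 1.1 disappears, and the conjecture mentioned there fails.

Joining fibers by thin tubes is an idea from [9, 10]. Crosswise gluing along slits is classical for Riemann surfaces, and self-similar branched covers were used by Heinonen and Rickman [13]. The new ingredient is a block that reproduces itself at smaller scales with no loss in either constant.

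## 2 Preliminaries

Metric balls are closed. We give $\mathbb R^n$ the maximum norm and put $Q=[-1,1]^n$. We use general position, regular neighborhoods, and the disc and annulus theorems of piecewise linear (PL) topology [14].

**Definition 2.1** A *manifold of bounded geometry* is a connected triangulated PL manifold, possibly with boundary, with a bounded number of simplices at each vertex. It carries the path metric in which all simplices are regular with unit edges.

Up to bi-Lipschitz equivalence, this includes compact connected Riemannian manifolds and their coverings. For the target $N$ we shall assume:

$$\begin{gathered}\text{for each } r \text{ there is } R \text{ such that every null-homotopic loop}\\ \text{of length at most } r \text{ bounds a singular disc of diameter at most } R.\end{gathered}\tag{3}$$

This holds whenever $N$ covers a closed manifold, in particular for closed $N$ and for $\mathbb R^m$.

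A homotopy into $N$ is *bounded* if its tracks lift to sets of uniformly bounded diameter in the universal covering $\tilde N$. By uniform local contractibility, sufficiently close mappings into $N$ are boundedly homotopic.

**Definition 2.2** A continuous mapping $f:M\to N$ is said to

(i) be *$c$-open at $x$* if $f(B(x,r))\supset B(f(x),cr)$ for some sequence of radii $r\to0$;

(ii) be a *coarse quotient* (compare [15]) if it is Lipschitz and there is $K$ such that, for every $r$ and some $R=R(r)$, each ball $B(f(x),r)$ lies in the $K$-neighborhood of $f(B(x,R))$;

(iii) *lift paths up to $\varepsilon$* if there is $R$ with the following property. For every $x$ and every path $\alpha$ of length at most $1$ from $f(x)$, some path $\gamma$ from $x$ has diameter at most $R$ and, after monotone reparametrization, satisfies $d(f\circ\gamma,\alpha)\le\varepsilon$ pointwise.

**Lemma 2.3** *Let $M$ be proper and $N$ geodesic. A continuous $g:M\to N$ that is $c$-open at every point satisfies* (2).

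*Proof* Fix $x$ and $y$. Minimize $d(g(x'),y)$ on the compact set
$$\{x':d(g(x'),y)+c\,d(x,x')\le d(g(x),y)\}.$$
If the minimum were positive, a small step of length at most $r$ from the minimizer would move its image a distance $cr$ along a geodesic toward $y$. The new point would lie in the same set, a contradiction. Hence $g(x')=y$ and $c\,d(x,x')\le d(g(x),y)$. □

A PL mapping between $n$-manifolds is *fold-free* on an open set $U$ of interior points if, on $U$, it is injective on each $n$-simplex and locally injective at the relative interior points of each $(n-1)$-simplex.

**Lemma 2.4** *A fold-free mapping is $c$-open at each point of $U$, where $c$ depends only on the bi-Lipschitz constants of its pieces and of the charts. If the target is $\mathbb R^n$ and there are finitely many pieces, every segment lifts from any preimage in $U$ of its initial point, until the lift leaves $U$.*

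*Proof* The simplices at a point are connected through facets, so their Jacobians have one sign. The induced mapping of links therefore has nonzero degree and is onto. This gives $c$-openness and an initial piece of the lift. The lift is Lipschitz, so it can be continued while it remains in $U$. □

A *ribbon* in an $n$-manifold is the subset $[-1,1]^{n-2}\times\{0\}\times[0,1]$ of a PL tube $[-2,2]^{n-1}\times[0,1]$ about an arc. It may meet the boundary of the manifold in one or both ends, and nowhere else.

Suppose that PL mappings $W\to Y$ and $W'\to Y$ of $n$-manifolds embed neighborhoods of two ribbons, and that the ribbons have the same image and corresponding boundary ends. Cut along both ribbons. Glue each lip in $W$ to the lip in $W'$ that lies on the opposite side in $Y$. We call this *grafting $W'$ into $W$*. The result maps to $Y$, has no new folds, and takes all the values of both mappings.

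**Lemma 2.5** *Suppose that one of the following holds:*

(a) *$W'$ is a sphere;*

(b) *$W'$ is a ball, and exactly one end of the ribbon is on its boundary;*

(c) *$W'\cong S^{n-1}\times[0,1]$, $n\ge3$, and the ribbon joins the two boundary components.*

*Then the graft is PL homeomorphic to $W$, by the identity outside any prescribed neighborhood of the ribbon.*

*Proof* Cutting along a ribbon amounts to deleting the interior of a regular neighborhood $T$, with the lips corresponding to its frontier. In the three cases, this frontier is a sphere, a disc and $S^{n-2}\times[0,1]$.

In each case $W'$ becomes a ball when cut. In (c) this holds because a spanning arc is isotopic to a vertical one, by general position for $n\ge4$ and by the light bulb trick [16] for $n=3$. The gluing homeomorphism extends by coning over the remaining boundary discs and then over the ball. This identifies the cut copy of $W'$ with the deleted neighborhood $T\subset W$. □

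**Remark 2.6** (Uniform choices) We shall choose infinitely many PL objects, each with a scale $s\le1$ and a support of diameter $O(s)$. Such a family has *finite type* if:

- each support meets boundedly many others, all of comparable scale;
- only finitely many pictures occur, up to translation in charts and rescaling by $1/s$.

Here a picture consists of an object, those that meet it, and the given polyhedra and mappings on its support. PL mappings of finite type are uniformly Lipschitz, and their injective pieces are uniformly bi-Lipschitz.

We obtain finite type from two observations. First, at a fixed scale, bounded geometry leaves only finitely many pictures of a simplicial mapping. For a mapping that is affine on simplices and has finite type at a fixed scale, the same holds over all scales $2^{-i}$ around *grid points*. These are the points with barycentric coordinates in $2^{-i}q^{-1}\mathbb Z$, for a fixed integer $q$.

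Second, we can color the supports with finitely many colors so that intersecting supports have different colors. We treat one color at a time and make the same choice whenever the picture is the same. Thus any local choice that is possible after arbitrary earlier choices can be made with finite type. All general position choices below are made in this way.

## 3 Existence theorem for Lipschitz quotients

**Theorem 3.1** *Let $M,N$ be manifolds of bounded geometry with $n=\dim M\ge3$ and $1\le\dim N\le n$. Suppose that $N$ has no boundary and satisfies* (3). *For a Lipschitz mapping $f:M\to N$, the following are equivalent:*

(i) *$f$ is boundedly homotopic to a Lipschitz quotient;*

(ii) *the lift $\tilde f:\tilde M\to\tilde N$ is a coarse quotient;*

(iii) *for every $\varepsilon>0$, $f$ is boundedly homotopic to a Lipschitz mapping that lifts paths up to $\varepsilon$.*

*Proof* (i)⇒(ii). The lift of a Lipschitz quotient is $c$-open everywhere, so it satisfies (2) by Lemma 2.3. A Lipschitz mapping at bounded distance from it is a coarse quotient.

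(ii)⇒(iii). After subdivision and a bounded homotopy, $f$ is simplicial. Subdivide $N$ further to mesh $\varepsilon$. Call a set in $N$ *small* if its diameter is $O(\varepsilon)$, with a constant depending only on $N$. Put $K_1=K+\operatorname{Lip}f$, with $K$ from Definition 2.2.

Define a graph $\Gamma$ as follows. Its vertices are the pairs $(v,[\beta])$. Here $v$ is a vertex of $M$, and $[\beta]$ is the homotopy class of a path of length at most $K_1$ from $f(v)$ to a vertex of the subdivided $N$.

Let $e$ be an edge starting at the end of $\beta$. By (ii), there are an edge path $\gamma$ of bounded length from $v$ to some $v'$ and a vertex $(v',[\beta'])$ such that
$$\beta e\simeq (f\circ\gamma)\beta'.\tag{4}$$
Join the two vertices by an edge labelled $e$. The graph has bounded degree and boundedly many vertices over each $v$.

Map $\Gamma$ to $M$ along the paths $\gamma$. Since $n\ge3$, this mapping can be perturbed to an embedding in the interior. By (3) and (4), $f|_\Gamma$ is boundedly homotopic to the mapping that sends each edge to its label. Extend this homotopy over a regular neighborhood, with finite type, and call the result $f$ again. Now every edge path of $N$ lifts to $\Gamma$ from any vertex over its initial point. Also, every point of $M$ is at bounded distance from $\Gamma$.

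It remains to join every point to $\Gamma$ by a path of bounded diameter with small image. Choose $\delta$ so that balls of radius $10\delta$ have small images, and take a $\delta$-net of grid points in $M$. From each net point go to a vertex of $\Gamma$ along a path of bounded length. Then continue in $\Gamma$ so as to retrace the image of this path, up to $O(\varepsilon)$.

Perturb these paths to pairwise disjoint arcs $\lambda:[-1,1]\to\operatorname{int}M\setminus\Gamma$. For each arc:

- $\lambda(-1)$ is within $\delta$ of its net point;
- $\lambda([0,1])$ is within $\delta$ of $\Gamma$;
- $f(\lambda(-t))$ is within $O(\varepsilon)$ of $\alpha(t):=f(\lambda(t))$ for $0\le t\le1$.

Change $f$ by $O(\varepsilon)$ near each arc so that $f(t,u)=\alpha(|t|)$ on a thin tube $[-1,1]\times[-1,1]^{n-1}$ about it. Then replace $f$ on the tube by
$$(t,u)\longmapsto\alpha\big(\max\{|t|,\,1-\|u\|\}\big).$$
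This is achieved by a bounded homotopy fixed on the boundary of the tube.

Every level set of $\max\{|t|,1-\|u\|\}$ is connected and contains a boundary point with $t\ge0$, which is close to $\Gamma$. Every point outside the tubes is close to the end $t=-1$ of some tube. As $n\ge3$ and the tubes are thin, these short connections can avoid the interiors of all tubes, so they have small images.

Thus every point is joined to $\Gamma$ as required. The new mapping lifts paths up to $O(\varepsilon)$, and it is Lipschitz by finite type.

(iii)⇒(i). This follows from Theorem 5.2, whose proof occupies Sections 4 and 5. □

**Theorem 3.2** *Let $M$ be a compact connected Riemannian manifold of dimension $n\ge3$, possibly with boundary. Let $N$ be a closed connected Riemannian manifold with $1\le\dim N\le n$. A continuous $f:M\to N$ is homotopic to a Lipschitz quotient if and only if $f_*\pi_1(M)$ has finite index in $\pi_1(N)$.*

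*Proof* We may assume that $f$ is Lipschitz. If it is a Lipschitz quotient, its lift is onto by Lemma 2.3. The translates of a compact set under $f_*\pi_1(M)$ then cover $\tilde N$, so the index is finite.

Conversely, if the index is finite, all orbits of $f_*\pi_1(M)$ are $K$-dense for some $K$. For $x$ in a compact fundamental set of $\tilde M$, only finitely many elements of this group move $\tilde f(x)$ by at most $r+K$. Choose a preimage in $\pi_1(M)$ of each. By equivariance, $\tilde f$ is a coarse quotient, and Theorem 3.1 applies. □

**Corollary 3.3** *Let $n\ge3$ and $1\le m\le n$.*

(a) *Every closed connected Riemannian $m$-manifold with finite fundamental group is a Lipschitz quotient of every $n$-manifold of bounded geometry.*

(b) *Every coarse quotient and every uniform quotient $\mathbb R^n\to\mathbb R^m$ is at bounded distance from a Lipschitz quotient.*

(c) *There is a compact-valued mapping $S$ on $\mathbb R^n$ that satisfies* (1) *and $\sup_yD(S(y),\{y\})<\infty$, but for which $0\in S(y)$ has no solution.*

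*Proof* For (a), apply Theorem 3.1 to a constant mapping.

For (b), recall that a uniform quotient is uniformly continuous and uniformly open. It is at bounded distance from a Lipschitz mapping. Iterating uniform openness along segments shows that this mapping is a coarse quotient.

For (c), apply the theorem to the inclusion $\mathbb R^n\setminus\operatorname{int}Q\to\mathbb R^n$ and invert the resulting quotient. □

**Remark 3.4** Theorem 3.2 fails for the constant mapping $S^2\to S^2$, by a variant of the planar argument in [4]. Let $g:S^2\to S^2$ be a Lipschitz quotient. Almost all its fibers are finite by the area formula. Rectifiable paths lift, by (2) and the Arzelà–Ascoli theorem.

Join any $y$ to three points with finite fibers by arcs that meet only at $y$. If $g^{-1}(y)$ were infinite, the lifts from three of its points would have the same three endpoints. This would give a $K_{3,3}$ minor in the sphere. Hence all fibers are finite, and Stoïlow's theorem [17] makes $g$ a branched covering of nonzero degree.

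## 4 Grafting algorithm

From now on $n\ge3$. Fix $0<\tau\le1/30$. For $\omega\in\{-1,1\}^n$ put
$$A=\{1\le\|y\|\le1+\tau\},\qquad O_\omega=\tfrac12\omega+0.6\,Q,$$
$$O'_\omega=\{-\tau\le\omega_iy_i\le1+2\tau\text{ for all }i\},\qquad V_\omega=O'_\omega\setminus\operatorname{int}Q.$$
Each $V_\omega$ is a PL ball.

Glue a copy of $(1+\tau)Q$, called the *core*, to $A$ along $\|y\|=1+\tau$. The result is a ball $P_0$ with boundary $\partial Q$. Its natural mapping to $\mathbb R^n$ folds along the gluing sphere.

Choose pairwise disjoint ribbons in $A$, each meeting $\partial A$ in just one end, which lies inside a facet of $Q$:

- $2^n+1$ ribbons whose ends on $\partial Q$ are called *inlets*;
- for each $\omega$, one ribbon in the open orthant of $\omega$, whose end is called the *outlet* $\omega$.

Graft a copy of $P_0$ along each inlet ribbon and $V_\omega$ along its outlet ribbon. By Lemma 2.5 we obtain a ball $P$ and a PL mapping $p:P\to\mathbb R^n$. We call the copies of $A$ and the sets $V_\omega$ its *sheets*. The boundary $\partial P$ consists of $\partial Q$, with a copy of $\partial Q$ glued crosswise at each inlet and $\partial V_\omega$ glued crosswise at each outlet.

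Let $\Phi$ be the union of the folds, and let $P^+$ be the complement of the open cores. On $P^+$, let $d_p$ be the path distance obtained by measuring the lengths of $p$-images. Given $\kappa>0$, the ribbons can be chosen so that the following holds.

**(J)** *Any two folds are within $d_p$-distance $\kappa$. If $z\in\Phi$ and $\|y-p(z)\|\le\tau/2$, then $z$ is joined in $P^+$ to a point over $y$ by a path of length at most $\|y-p(z)\|+\kappa$.*

To see this, take the axes of the ribbons sufficiently dense in $A$, or in its part in the relevant orthant. Then make the ribbons sufficiently thin. Choose $\omega$ whose closed orthant contains $p(z)$. From $z$, pass through nearby ribbons to the original copy of $A$ and then to $V_\omega$. The sheet $V_\omega$ contains $p(z)+\tau Q$, so we can follow a segment to $y$. Any unwanted crossing is avoided by going around the ribbon. With the axes fixed, the total cost of these detours tends to zero with the width. Passing between the copies of $A$ in the same way gives the first assertion.

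Now let $X$ be an $n$-complex of finite type with its path metric, and let $U\subset X$ be an open set that is a manifold without boundary. Let $Y$ be an $n$-manifold with $\Lambda$-bi-Lipschitz PL charts of finite type. Let $F:X\to Y$ be PL of finite type and fold-free on $U$.

**Definition 4.1** A *system of sites* consists of anchors $x_j\in U$, sizes $s_j\le1$, and embeddings
$$e_j:3Q\to Y,\qquad e_j(v)=\psi_j^{-1}\big(\psi_jF(x_j)+s_jv\big),$$
where $\psi_j$ is a chart. Each pair $(j,\omega)$ has a *successor* $j'\ne j$, subject to the following conditions.

(S1) $e_j(O_\omega)\subset\operatorname{int}e_{j'}(Q)$.

(S2) Some path in $U$ from $x_j$ to $x_{j'}$ has its $F$-image in $\operatorname{int}e_j(Q)\cap\operatorname{int}e_{j'}(Q)$.

(S3) The paths from $x_j$ have a compact polyhedral neighborhood $L_j$ with $\operatorname{diam}L_j\le Cs_j$ and $\operatorname{dist}(L_j,X\setminus U)\ge s_j/C$. All these data have finite type.

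The *in-degree* of the system is the largest number of pairs $(j,\omega)$ with the same successor.

**Algorithm 4.2** Let a system of sites have in-degree at most $\nu$, where $(1+3\tau)^\nu\le1.1$.

*Step 1: Lower the in-degree.* Replace each site by $\nu$ sites with the same anchor and chart and with sizes $(1+3\tau)^is_j$, $0\le i<\nu$. Each has the next one as its successor for all $\omega$. The last takes over the original outgoing pairs. Distribute the original incoming pairs among the $\nu$ sites, at most one to each.

After reindexing, the in-degree is at most $2^n+1$. Conditions (S2) and (S3) still hold, and (S1) holds with $O'_\omega$ in place of $O_\omega$. Assign to each pair its own inlet of its successor.

*Step 2: Make the holes.* The double of $e_j(Q)$ is a sphere with two halves $R_j$ and $B_j$, each mapped homeomorphically onto $e_j(Q)$. Graft it into $U$ along a tiny ribbon near $x_j$, with the corresponding ribbon in $R_j$. By Lemma 2.5(a), the domain is still $X$. Delete the interiors of the balls $B_j$, which we call *holes*.

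*Step 3: Connect the holes.* For a pair $(j,\omega)$ with successor $j'$, put
$$Z=e_{j'}(Q)\setminus\operatorname{int}e_j(V_\omega)\cong S^{n-1}\times[0,1].$$
Join the outlet $\omega$ on $\partial B_j$ to its assigned inlet on $\partial B_{j'}$ in three stages:

- travel in $R_j$, over $e_j(Q\cap O'_\omega)$, to the ribbon of Step 2;
- follow the path in (S2);
- travel in $R_{j'}$, over $Z$, to the inlet.

Except at its ends, this path can be taken to have its image in $\operatorname{int}Z$.

Since $n\ge3$, general position makes these paths disjoint arcs that avoid the codimension-two skeleton and are mapped injectively. Thicken them to disjoint ribbons, widening in thin collars of the holes so that their ends are exactly the outlets and inlets. Graft the corresponding $Z$ along each ribbon. At each unused inlet of $B_j$, graft $e_j(Q)$ along a short ribbon in $R_j$.

By Lemma 2.5(b) and (c), we obtain a mapping
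$$h:X\setminus\bigcup_j\operatorname{int}B_j\to Y.$$

**Lemma 4.3** *Algorithm 4.2 can be carried out with finite type and with the following properties.*

(a) *$h=F$ outside $\bigcup L_j$, and $h$ is fold-free on $U\setminus\bigcup B_j$.*

(b) *There are PL homeomorphisms $\varphi_j:P\to B_j$ with $h\varphi_j=e_jp$ on $\partial P$. The extension of $h$ by $e_jp\varphi_j^{-1}$ is fold-free near $\partial B_j$.*

(c) *Every value in $F(L_j)\cup e_j(Q)$ is taken by $h$ within distance $Cs_j$ of $x_j$.*

(d) *If $G:P\to2Q$ is Lipschitz and equals $p$ on $\partial P$, then the extension $F_G$ of $h$ by the mappings $e_jG\varphi_j^{-1}$ is Lipschitz. Moreover, $d(F_G,F)\le5\Lambda\sup_js_j$.*

*Proof* All choices take place in the sets $L_j$, so Remark 2.6 applies. Grafting creates no folds and loses no values. The folds of Step 2 are the boundaries of the holes. This proves (a) and (c).

Step 3 glues a copy of $e_j(\partial Q)$ into $\partial B_j$ at every inlet, and $e_j(\partial V_\omega)$ at every outlet. This is precisely the description of $\partial P$. Extend the identification by coning to obtain $\varphi_j$.

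Along each copy of $\partial Q$, the outside of the hole maps into $e_j(Q)$ and the inside maps out of it. Along $\partial V_\omega$, the outside maps out of $e_j(V_\omega)$ and the inside maps into it. This proves (b).

By finite type, $F_G$ is locally Lipschitz on $U$ with a uniform constant. By (S3),
$$d(F_G(x),F(x))\le C\operatorname{dist}(x,X\setminus U).$$
Use the first bound for a geodesic contained in $U$ and the second for a geodesic that meets $X\setminus U$. This shows that $F_G$ is Lipschitz. Finally, outside the holes each value is changed at most twice, each time within some $e_j(Q)$. In $B_j$, the old and new values lie in $e_j(Q)$ and $e_j(2Q)$. This proves (d). □

## 5 Convergence of the grafting algorithm

We first apply the algorithm to $P$ itself and iterate.

**Theorem 5.1** *There is $\tau_n>0$ such that, for every $\tau\le\tau_n$, the ribbons of $P$ can be chosen with the following property. There are $c>0$ and a Lipschitz mapping $G:P\to2Q$ that equals $p$ near $\partial P$ and is $c$-open at every interior point.*

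*Proof* Let $0<\delta\le\tau/4$, to be fixed below. Choose the ribbons so that (J) holds with $\kappa=\delta/1000$. Writing $y=p(x)$, define on $P^+$
$$\rho(x)=\begin{cases}\delta-\big|\|y\|-1-\tau\big|&\text{on the copies of }A,\\[2pt] \min\big\{\delta-\big|\|y\|-1-\tau\big|,\ \delta+\min_i\omega_iy_i\big\}&\text{on }V_\omega.\end{cases}$$
The formulas agree on the ribbons. The function $\rho$ is PL and $1$-Lipschitz for $d_p$. It equals $\delta$ on $\Phi$ and is negative on $\partial P$.

By (J), one component $U$ of $\{\rho>0\}\setminus\Phi$ adjoins all the folds. Triangulate $P$ so that $p$ and $\rho$ are affine on simplices and $\Sigma=\partial U$ is a subcomplex.

*Step 1: The sites.* We use the sizes $s\le\delta/4$ of the form $2^{-i}$ or $3\cdot2^{-i}$. Put
$$E_s=\Phi\cup\{4s\le\rho\le100s\}.$$
Take a maximal $s/200$-separated subset of $E_s$ for $d_p$. Move each point by less than $s/800$ to a grid point in an open $n$-simplex of $P^+$. The resulting points are $s/400$-separated, and each point of $E_s$ is within less than $s/100$ of one of them. Those in $U$ are the anchors of size $s$. We use the identity chart.

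Consider a site $(x,s)$ obtained from $x_0\in E_s$.

If $\rho(x_0)\ge8s$, then $x_0\in E_{2s}$. An anchor of size $2s$ within $0.03s$ of $x$ serves as successor for all $\omega$.

If $\rho(x_0)<8s$, lift the segment from $p(x)$ to $p(x)+s\omega/2$, starting at $x$. Should the lift meet $\Phi$, then $\delta<9s$, and (J) completes the path at an extra cost less than $s/100$. The endpoint satisfies $3s<\rho<9s$. It therefore lies in $E_{s'}$, where $s'\in\{2s/3,3s/4\}$ is the next smaller size. Take a nearby anchor $x'$ of size $s'$ as successor. The whole path has length less than $0.53s$, and $p(x')$ is within $0.01s$ of $p(x)+s\omega/2$. Since $0.61<2/3$, conditions (S1) and (S2) hold.

In both cases $\rho>0$ along the paths, and they can be pushed off $\Phi$ into $U$. Choose them and their neighborhoods according to the local picture. Sites of small size $s$ lie within $Cs$ of $\Sigma$, because $\rho$ is PL. Together with the separation of the anchors, this gives (S3).

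*Step 2: Counting.* Give $P^+$ the measure pulled back by $p$. For $r\le s/800$, the $d_p$-ball of radius $r$ about an anchor of size $s$ has measure at least $r^n$. Indeed, one orthant of directions from its image avoids $\|y\|=1+\tau$, and the segments in those directions lift by Lemma 2.4.

On the other hand, $P^+$ has only $2^{n+1}+2$ sheets. The predecessors of a site have comparable sizes, and their images lie within a comparable distance of its image. Comparing volumes bounds the in-degree by a number $\nu_n$ that depends only on $n$. Choose $\tau_n\le1/30$ with $(1+3\tau_n)^{\nu_n}\le1.1$.

The disjoint open balls of radius $s/800$ about the anchors of size $s$ lie in
$$\{3s\le\rho\le101s\}\cup\{d_p(\cdot,\Phi)\le s\}.$$
As $s$ varies, the first sets have bounded overlap and lie in a set of measure at most $C_n\delta$. The second set has measure at most $C_ns$. Hence $\sum_js_j^n\le C_n'\delta$, also after Step 1 of Algorithm 4.2. These constants do not depend on the ribbons, so we can fix $\delta$ such that
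$$\sum_js_j^n\le8^{-n}.\tag{5}$$

Apply Algorithm 4.2 to $F=p$, obtaining $h$, $B_j$ and $\varphi_j$.

*Step 3: Making the holes homothetic to $P$.* By the disc theorem, identify $P$ with $Q$ by a PL homeomorphism so that $\frac12Q\subset U$. We choose cubes $z_j+2s_jQ\subset U$ with disjoint interiors. In this step, constants may depend on everything fixed so far, but not on the large parameter $T$.

For a sufficiently small site $(x,s)$, let $\sigma$ be the simplex containing $x$, and let $\sigma'$ be its concentric copy of half the size. Consider the region
$$(1-Ts)x+Ts\,\sigma'.$$
It contains at least $cT^n$ grid points of scale $s$, and its distance from $\Sigma$ is comparable to $Ts$.

Sites whose regions come near this one have sizes comparable to $s$. Their anchors lie within $CTs$ of $x$ and within $Cs$ of the $(n-1)$-dimensional polyhedron $\Sigma$. By separation there are at most $CT^{n-1}$ of them, and each of their cubes excludes at most $C$ grid points. For large $T$, we can therefore choose the centers $z_j$ one at a time in these regions.

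Do this for all sites below a threshold size so small that their cubes lie in $U\setminus\frac12Q$. Finitely many sites remain. Round the side lengths of their cubes up to powers of two, which are at most $8s_j$. By (5), they can be packed dyadically in $\frac12Q$.

Now apply three homeomorphisms supported in $U$.

1. Shrink the holes so that they miss all the centers.
2. Slide each hole along an arc to a tiny ball at its center $z_j$. For small sites, use perturbations of the segments $[x_j,z_j]$. For the others, use the connectedness of $U$. General position makes the arcs disjoint from each other and from the other holes.
3. Inside $z_j+2s_jQ$, use the disc theorem to turn the parametrization of the hole into $v\mapsto z_j+s_jv$. It has the correct orientation by Lemma 4.3(b).

Each homeomorphism has disjoint supports and finite type, so each is bi-Lipschitz. After this change of variables, the holes are $K_j=z_j+s_jQ$, and
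$$h(z_j+s_jv)=y_j+s_jp(v)\qquad(v\in\partial Q),$$
where $y_j=e_j(0)$. The mapping $h$ is Lipschitz by Lemma 4.3(d).

*Step 4: Iteration.* Put $G_0=p$, and define
$$G_{i+1}(x)=\begin{cases}h(x),&x\notin\bigcup_j\operatorname{int}K_j,\\ y_j+s_jG_i\big((x-z_j)/s_j\big),&x\in K_j.\end{cases}\tag{6}$$
These mappings take values in $2Q$ and equal $p$ near $\partial Q$. The domain and the target are rescaled by the same factor, so
$$\operatorname{Lip}G_{i+1}\le\max\{\operatorname{Lip}h,\operatorname{Lip}G_i\}.$$
Since $s_j\le1/8$, the iteration is a contraction in the supremum norm. Its limit $G$ is Lipschitz and is a fixed point of (6).

*Step 5: Openness.* First let $x$ be an interior point of $Q$ outside all the open cubes $\operatorname{int}K_j$.

- If $x\notin\Sigma$, then $G$ is fold-free near $x$ with uniform bounds, including when $x\in\partial K_j$. Lemma 2.4 applies.
- If $x\in\Sigma\setminus\Phi$, then $p$ is fold-free near $x$. By Lemma 4.3(c) and (S3), $G(B(x,Cr))\supset p(B(x,r))$ for small $r$.
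- If $x\in\Phi$, then for arbitrarily small $s$ there is an anchor of size $s$ within $d_p$-distance $s/100$. Lemma 4.3(c) gives $G(B(x,Cs))\supset G(x)+\frac s2Q$.

Thus $G$ is $c$-open at all these points with a single $c$. By (6), the same constant works at their images in cubes of any generation.

Every remaining point lies in an infinite nested sequence of cubes. For each $j$, the set $G(K_j)\subset y_j+2s_jQ$ is within $2\delta\le\tau/2$ of the surface $\|y\|=1+\tau$. On the other hand, $G(Q)$ contains $p(P^+)$, which is the shell $1\le\|y\|\le1+2\tau$. Therefore
$$G(Q)\supset G(x)+\tfrac\tau2Q\qquad\text{for all }x\in\bigcup_jK_j.$$
Rescaling this inclusion in the nested cubes proves $(\tau/4)$-openness at the remaining points. □

**Theorem 5.2** *Let $M,N$ be manifolds of bounded geometry with $n=\dim M\ge3$, $1\le m=\dim N\le n$ and $\partial N=\emptyset$. For each $\varepsilon_0>0$ there is $\varepsilon>0$ such that every uniformly continuous $f:M\to N$ that lifts paths up to $\varepsilon$ is within $\varepsilon_0$ of a Lipschitz quotient.*

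*Proof* Put $Y=N\times\mathbb T^{n-m}$, where $\mathbb T^{n-m}$ is a flat torus. Choose PL charts of finite type such that, for each $y\in Y$, the image of some chart $\psi$ contains $\psi(y)+10Q$. Let $\Lambda\ge1$ bound their bi-Lipschitz constants. Choose $a>0$ and an integer $k$ with
$$20\Lambda a\le\min\{1,\varepsilon_0\},\qquad 2\Lambda^2(2/3)^k<1.$$
Put $\varepsilon_1=(2/3)^ka/(100\Lambda)$ and $\varepsilon=\varepsilon_1/10$.

By simplicial approximation and generic perturbation in charts, we may assume that $f$ is PL of finite type and has rank $m$ on every $n$-simplex. This change and those in Step 1 can be made as small as we wish.

*Step 1: Passing to a fold-free mapping in equal dimensions.* Let $\hat M\to M$ be the double covering whose points over $x$ are the two ways of matching the local orientations at $x$ and $f(x)$. Fix a fine triangulation of $M$, and call its $n$-simplices *cells*.

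Let $\Gamma$ be the $1$-skeleton of a still finer triangulation of $\hat M\times\mathbb T^{n-m}$. Perturb its projection to an embedding in $\operatorname{int}M$ that meets the interior of every cell. A thin regular neighborhood $H$ of this graph carries a lift to $\hat M$ and a mapping $\theta:H\to\mathbb T^{n-m}$. Every path in $M\times\mathbb T^{n-m}$ starting at $(x,\theta(x))$, $x\in H$, can be followed closely by a path $(\gamma,\theta\circ\gamma)$ with $\gamma$ in $H$.

Subdivide finely so that $H$ is a subcomplex. Within each cell, order the $n$-simplices outside $H$ so that each shares a facet with an earlier one or with a simplex of $H$ in that cell. Attach them to $H$ in this order, *along those facets only*. We obtain a complex $X$ and a surjection $\pi:X\to M$.

The interior of $H$, the open attached simplices and the open attaching facets form a dense open set $U_0$, on which $\pi$ is a homeomorphism. Each attached tree of simplices retracts to its root facet. Hence $\theta$ and the lift to $\hat M$ extend over $X$, and $\theta$ varies little on each tree.

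After a generic perturbation of $\theta$, the mapping $F=(f\pi,\theta):X\to Y$ is injective on each $n$-simplex of a subdivision. Take this subdivision fine, with $F$ affine in charts. The lift to $\hat M$ gives each simplex a sign.

For a negative simplex $\sigma$, write $\frac12\sigma$ and $2\sigma$ for its concentric copies. Choose a PL mapping $\chi:\sigma\to2\sigma$ that fixes $\partial\sigma$, expands $\frac12\sigma$ homothetically onto $2\sigma$, and maps the remaining shell homeomorphically onto $2\sigma\setminus\operatorname{int}\sigma$. Extend $F|_\sigma$ affinely in a chart and replace it by $F\chi$. The sign is now positive on the shell.

Let $U$ be $U_0$ with all these closed simplices $\frac12\sigma$ removed. Then $F$ is fold-free on $U$. Every point of $X\setminus U$ is either interior to a removed simplex or in $\overline U$.

Subdivide again so that $X\setminus U$ is a subcomplex and $F$ is affine in charts. Make the chart images of the simplices have diameter at most $a/(100n)$. Call the barycenters of the $n$-simplices in $\overline U$ *nodes*.

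From any point of $U$ we can reach $H$ through its tree, and paths can go around the removed simplices. If all the subdivisions were fine enough, the hypothesis on $f$ shows that $F$ lifts paths up to $\varepsilon_1$ from every node, by paths in $U$ that end at nodes.

*Step 2: The sites.* Take all triples $(x,\psi,s)$ such that $x$ is a node, $s=(2/3)^ia$ with $0\le i\le k$, and the image of $\psi$ contains $\psi F(x)+10sQ$.

For $i<k$, approximately lift the chart segment with displacement $s\omega/2$. The error in the chart is at most $s/100$. The final node, with the same chart and size $2s/3$, is again a site and satisfies (S1) and (S2).

For $i=k$, take as successor a site of size $a$ at the same node. This is allowed because $1.1\Lambda^2s<a$.

We add further sites near $X\setminus U$. For each $n$-simplex $\sigma\subset\overline U$, fix a site of size $a$ at its barycenter and use its chart. For $z\in\sigma\setminus U$ and $i\ge0$, choose $z^{(i)}\in\operatorname{int}\sigma$ whose barycentric coordinates are multiples of $2^{-i}/(n+1)$ and are within $2^{1-i}$ of those of $z$. Then $z^{(0)}$ is the barycenter.

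For $i\ge1$, make each of the finitely many points $z^{(i)}$ an anchor of size $2^{-i}a$. Choose one $z$ that produces it, and take $z^{(i-1)}$ as its successor for all $\omega$. The connecting segment has chart image of length at most $0.1\cdot2^{-i}a$, so (S1) and (S2) hold.

By Remark 2.6, the whole system satisfies (S3) and has finite in-degree $\nu$.

*Step 3: Filling the holes.* Choose $\tau\le\tau_n$ with $(1+3\tau)^\nu\le1.1$. Take $P$ and $G$ from Theorem 5.1, apply Algorithm 4.2, and form the Lipschitz mapping $F_G$ of Lemma 4.3. It is $c$-open everywhere, with one constant:

- inside the holes, by Theorem 5.1 and finite type;
- at the other points of $U$ and inside the removed simplices, by Lemmas 2.4 and 4.3;
- at $z\in\overline U\setminus U$, by Lemma 4.3(c) for the sites $z^{(i)}$.

On $X\setminus U_0$, the $N$-component of $F_G$ is still $f\pi$. It therefore descends to a mapping $g:M\to N$, and $d(g,f)\le\varepsilon_0$ by Lemma 4.3(d). This mapping is uniformly Lipschitz on simplices, hence Lipschitz. Since $\pi$ does not increase lengths, $g$ is $c$-open everywhere. By Lemma 2.3 it is a Lipschitz quotient. This also completes the proof of Theorem 3.1. □

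**Corollary 5.3** *For $M$ and $N$ as in Theorem 3.2, every continuous open mapping $f:M\to N$ is a uniform limit of Lipschitz quotients.*

*Proof* If $V\subset N$ is open and connected, the image of each component of $f^{-1}(V)$ is open and closed in $V$, so it equals $V$. Covering a path by a chain of small such sets shows that $f$ lifts paths up to every $\varepsilon$. Apply Theorem 5.2. □

**Remark 5.4** The constants of the approximating quotients depend on the accuracy.

In Step 5 of Theorem 5.1, the value $G(x)$ at a point $x\in\Phi$ is also taken at points of $U$ arbitrarily close to $x$. Hence the quotients constructed here have non-discrete fibers even when $m=n$. Theorem 5.2, applied to the identity of $\mathbb R^n$, therefore disproves the conjecture in Example 1.1 for every $n\ge3$.
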